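# A Short Proof of the Equivalence of Regularization and Truncated Iteration

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of Santos's equivalence between quadratic regularization and truncated stationary iteration, for real matrices of any shape and rank, with the iteration started at the center of the penalty. Both directions come from one identity, and neither problem is solved in closed form. Every positive definite penalty is matched by $k$ steps of a convergent iteration with a symmetric positive definite preconditioner. Conversely, $k$ steps of any such iteration minimize a quadratically penalized functional. The penalty obtained is positive definite exactly when the $k$th power of the iteration matrix has only positive eigenvalues. This condition is missing from the original statement, and we show that it cannot be dropped.

## 1. INTRODUCTION

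Discretizing a linear inverse problem leads to a system

$$Ax=b, \tag{1.1}$$

in which the real $m\times n$ matrix $A$ is often ill conditioned or rank deficient. One remedy is Tikhonov regularization [9], which replaces (1.1) by

$$\text{minimize}\quad \|Ax-b\|_P^2+\|x-a\|_Q^2. \tag{1.2}$$

Here $a$ is a prior estimate, $P$ and $Q$ are symmetric positive definite (SPD), $\|z\|_P^2=z^tP^{-1}z$, and likewise for $Q$. A second remedy is to stop an iteration of Landweber type [6],

$$x^{j+1}=x^j+MA^tP^{-1}(b-Ax^j),\qquad x^0=a, \tag{1.3}$$

after $k\ge1$ steps.

Fleming [3] proved the two remedies equivalent for $A$ of full rank, and Santos [7, Theorems 3.1 and 3.2] removed the rank assumption: given $Q$ one can choose $M$, and given $M$ one can choose $Q$, so that $x^k$ solves (1.2). Santos splits $\mathbb R^n$ into a null space and a range, using the Jordan structure of the iteration matrix. He then expands both vectors about a particular least-squares solution and matches the expansions by simultaneous diagonalization, treating zero eigenvalues separately.

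The result has reappeared in machine learning; see [4, Section 7.8] and [5, Section 3]. Ali, Kolter, and Tibshirani [2, Lemma 3] give the penalty for gradient descent with a small constant step in terms of an eigendecomposition of $A^tA$. Sonthalia, Lok, and Rebrova [8, Section 3] allow variable steps, which we do not consider, and give a partial converse. They derive the penalty by comparing two closed forms, using the singular value decomposition, pseudoinverses, and a block splitting according to rank.

In this paper we compare no closed forms. The corrections $x^{j+1}-x^j$ form a geometric sequence, so the next correction is a fixed matrix times the sum of the previous ones. For matching $M$ and $Q$, *this relation is the optimality condition of* (1.2). Each direction then takes a few lines. No least-squares solution, generalized inverse, or splitting of the space is needed, and zero singular values of $A$ are not a special case. We use only the Cholesky factorization and functions of a symmetric matrix.

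The matrices we obtain are those of [7], apart from their values in the null directions of $A$, and the $k$th root in Theorem 3.1 is taken from there. Our contribution is the argument. The geometric sum that appears in it is classical in polynomial preconditioning; see Adams [1].

One correction to [7] is necessary. Its Theorem 3.2 asserts that every convergent iteration with $M$ SPD comes from a problem (1.2), and its proof takes $a=x^0$ and claims that $Q$ is SPD. This is false. For $m=n=1$, $A=P=M=b=1$, and $a=0$, we have $x^k=1$, whereas (1.2) has the solution $Q/(1+Q)<1$. A related loss of positivity for large steps is noted in [8]. Our Theorem 3.2 covers every iteration allowed in [7] and determines exactly when $Q$ can be taken SPD.

Section 2 contains the identity, and Section 3 the two equivalence theorems.

## 2. PRELIMINARY RESULTS

Fix $A$, an SPD matrix $P$, and an integer $k\ge1$, and put

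$$H=A^tP^{-1}A,\qquad G=I-MH,\qquad r(x)=A^tP^{-1}(b-Ax).$$

The matrix $H$ is symmetric positive semidefinite. As in [7], the iteration (1.3) is called *convergent* if $\lim_{j\to\infty}G^j$ exists. For symmetric $G$, this means that its eigenvalues lie in $(-1,1]$.

For a symmetric matrix $W$, let

$$F_W(x)=\|Ax-b\|_P^2+(x-a)^tW(x-a),$$

so that (1.2) is the case $W=Q^{-1}$. The gradient of $F_W$ is $2[W(x-a)-r(x)]$ and its Hessian is $2(H+W)$. Hence, if $H+W$ is SPD, $F_W$ has a unique minimizer, characterized by

$$W(x-a)=r(x). \tag{2.1}$$

For nonsingular $C$, the substitution $x=Cz$ preserves the form of $F_W$ and of (1.3), with

$$A\to AC,\quad a\to C^{-1}a,\quad M\to C^{-1}MC^{-t},\quad W\to C^tWC,\quad G\to C^{-1}GC. \tag{2.2}$$

It preserves the symmetry and definiteness of $M$ and $W$, the eigenvalues of $G$, and convergence. Taking $CC^t=Q$ or $CC^t=M$, *we may therefore normalize either a given SPD matrix $Q$ or a given SPD matrix $M$ to be $I$.*

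Finally, let

$$p(t)=1+t+\dots+t^{k-1},\qquad f(t)=\frac{t^k}{p(t)}.$$

We have $(1-t)p(t)=1-t^k$ and $p(1)=k$, so $p>0$ on $(-1,1]$.

**LEMMA 2.1.** *If $p(G)$ is nonsingular, the iterates (1.3) satisfy*

$$f(G)(x^k-a)=M\,r(x^k). \tag{2.3}$$

*Proof.* Let $s_j=x^{j+1}-x^j=Mr(x^j)$. Since $r(x^{j+1})=r(x^j)-Hs_j$, we have $s_{j+1}=Gs_j$. Thus

$$x^k-a=s_0+\dots+s_{k-1}=p(G)s_0,\qquad Mr(x^k)=s_k=G^ks_0.$$

Eliminating $s_0$ gives (2.3). ∎

## 3. EQUIVALENCE THEOREMS

Equation (2.3) turns into (2.1) when $MW=f(G)$. We take $M=f(G)$ if $W=I$, and $W=f(G)$ if $M=I$.

**THEOREM 3.1.** *For every SPD matrix $Q$ and every $k\ge1$, there is an SPD matrix $M$, independent of $a$ and $b$, such that (1.3) is convergent and $x^k$ is the unique solution of (1.2).*

*Proof.* Normalize $Q=I$. The symmetric matrix $T=(I+H)^{-1/k}$ has its eigenvalues in $(0,1]$, so $M=f(T)$ is SPD. Since $H=T^{-k}-I$,

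$$MH=p(T)^{-1}(I-T^k)=I-T.$$

Hence $G=T$, and the iteration is convergent. Now (2.3) reads $M(x^k-a)=Mr(x^k)$. Canceling $M$ gives (2.1) with $W=I$. ∎

We turn to the converse.

**THEOREM 3.2.** *Let $M$ be SPD, let (1.3) be convergent, and let $k\ge1$. Then $W=M^{-1}f(G)$ is symmetric, and $x^k$ is the unique minimizer of $F_W$ for all $a$ and $b$. The matrix $W$ is positive definite if and only if*

$$\gamma^k>0\quad\text{for every eigenvalue }\gamma\text{ of }G. \tag{3.1}$$

*In that case $x^k$ solves (1.2) with the SPD matrix*

$$Q=W^{-1}=(G^{-1}+G^{-2}+\dots+G^{-k})M. \tag{3.2}$$

*Proof.* The formula for $W$ is preserved by (2.2), so normalize $M=I$. Then $G=I-H$ is symmetric with eigenvalues in $(-1,1]$. Therefore $p(G)$ is SPD, $W=f(G)$ is symmetric, and

$$H+W=I-G+p(G)^{-1}G^k=p(G)^{-1}$$

is SPD. Equation (2.3) is now exactly (2.1), so $x^k$ is the unique minimizer. The eigenvalues of $W$ are $\gamma^k/p(\gamma)$, which gives the criterion (3.1). Formula (3.2) follows from $1/f(t)=t^{-1}+\dots+t^{-k}$. ∎

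This completes the proof of the equivalence. The next result shows only that (3.1) is a restriction of the problem itself and not of our choice of $W$.

**PROPOSITION 3.3.** *Under the hypotheses of Theorem 3.2, suppose that (3.1) fails. Then for every $a$ there is a $b$ such that $x^k$ does not solve (1.2) for any SPD matrix $Q$.*

*Proof.* By (2.2), $G$ is similar to a symmetric matrix, so there are a real $\gamma$ and a real $v\ne0$ with $Gv=\gamma v$ and $\gamma^k\le0$. Take $b=A(a+v)$. Then $a+v$ is a fixed point of (1.3), so $x^k=a+v-\gamma^kv$, and (2.1) becomes

$$(1-\gamma^k)\,Wv=\gamma^kHv. \tag{3.3}$$

Multiply by $v^t$. If $W=Q^{-1}$ is SPD, the left side is positive and the right side is not. ∎

If positivity of $Q$ is not required, Theorem 3.2 shows that the symmetric matrix (3.2) serves whenever $G$ is nonsingular. If $G$ is singular, (3.3) with $\gamma=0$ forces $Wv=0$, so no penalty of the form $Q^{-1}$ serves for all $b$. Thus the statement in [7] is recovered in every case in which it is true, under either reading.

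The $k$th root in Theorem 3.1 cannot be avoided either. For $b=0$ the iterate is $G^ka$ and the solution of (1.2) is $(I+QH)^{-1}a$. Any $M$ that works for all data must therefore satisfy $G^k=(I+QH)^{-1}$.

**EXAMPLE.** Landweber's method [6] is the case $P=I$, $M=\omega I$. It is convergent when $0<\omega\|A\|_2^2<2$. In this range, for odd $k$, condition (3.1) holds exactly when $\omega\|A\|_2^2<1$. For even $k$, it holds exactly when $1/\omega$ is not an eigenvalue of $A^tA$. In either case, $x^k$ then minimizes $\|Ax-b\|_2^2+\|x-x^0\|_Q^2$ with

$$Q=\omega\sum_{j=1}^{k}(I-\omega A^tA)^{-j},$$

whatever the rank of $A$.
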